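# A sharp Young-type threshold for weak solutions of evolution inclusions governed by maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $-\dot x(t)\in A(t)x(t)$ in a Hilbert space, for maximal monotone operators whose graphs meet a fixed bounded set. Suppose that $t\mapsto A(t)$ has regularity of order $\alpha\in(0,2]$ for a localized Vladimirov pseudo-distance, uniformly or in quadratic mean. Suppose also that the resolvents approach the identity at the rate $\lambda^\theta$, $\theta\in[0,1]$, on bounded parts of the domains. If $\alpha+\min\{\alpha,\theta\}>1$, we prove that every point of $\operatorname{dom}A(0)$ generates a unique weak solution, to which the implicit Euler scheme on uniform meshes converges with an explicit order. For every other pair of exponents we give an infinite dimensional example without solutions. The case $\alpha=\theta=1$ yields the existence theorem of Briceño-Arias, Hoang and Peypouquet with one assumption removed. Under Lipschitz time dependence any $\theta>0$ suffices, so the minimal sections need not be bounded on bounded sets.

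**Key words.** maximal monotone differential inclusions, Vladimirov pseudo-distance, weak solutions, Yosida regularization, discrete approximations

**AMS subject classifications.** 34G25, 47H05, 47J35, 49J53

## 1 Introduction

Many models with unilateral constraints, friction or singular forces lead to the Cauchy problem

$$-\dot x(t)\in A(t)x(t)\quad\text{a.e. }t\in[0,T],\qquad x(0)=x_0, \tag{1.1}$$

where each $A(t)$ is maximal monotone on a real Hilbert space $H$. In control problems $A(t)=F(t,\cdot,u(t))$, so the regularity of the operators in time is dictated by the control $u$.

Existence theorems for general operators with moving domains usually combine two hypotheses. The first limits the motion of $A(t)$, typically in the pseudo-distance of Vladimirov [16]. The second bounds the element $A(t)^0x$ of minimal norm. Kunze and Monteiro Marques [14] assume bounded variation and linear growth. Their theorem has been extended to perturbed problems [1, 2] and, recently, to integrable growth coefficients [11]. In $\mathbb R^n$, Camlibel, Iannelli and Tanwani [7] replace the pseudo-distance by a one-sided condition on the domains and outer semicontinuity of the graphs, and keep a growth bound. Either hypothesis can be relaxed when more structure is available, for instance interior points [15, 16], box constraints [9], or convex potentials [13].

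Our starting point is the theorem of Briceño-Arias, Hoang and Peypouquet [5, Theorem 3.8], in which both hypotheses are local. It provides a unique Lipschitz solution of (1.1) under the following conditions, where $\operatorname{dis}_r$ is defined in (2.2) and $\mathbb B$ is the closed unit ball.

- $(E1)$ For each $r>0$, $\operatorname{dis}_r(A(t),A(s))\le a_r|t-s|$.
- $(E2)$ For each $r>0$, $\|A(t)^0x\|\le b_r$ on $\operatorname{dom}A(t)\cap r\mathbb B$.
- $(E3a)$ The domains at the nodes $t_m^i=iT/m$ of all uniform meshes meet a fixed ball.
- $(E3b)$ The polygons with vertices $(I+\frac TmA(t_m^i))^{-1}0$, $i=0,\dots,m$, have uniformly bounded lengths.

Condition $(E2)$ forces the domains to be closed and excludes singular barriers, while $(E1)$ excludes rough controls. We determine exactly how far the two can be weakened together, in the scale of powers and with no structural assumption on the operators.

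### Overview of our main results

We replace $(E1)$ by a modulus of order $\alpha$, and $(E2)$ by the estimate $\|x-(I+\lambda A(t))^{-1}x\|\le b_r\lambda^\theta$, of which $(E2)$ is the case $\theta=1$. In place of $(E3a)$ and $(E3b)$ we only ask that the graphs meet a fixed bounded set. The decisive condition is

$$\alpha+\min\{\alpha,\theta\}>1. \tag{1.2}$$

It has the form of Young's condition [17] for integrating one Hölder function against another.

- Section 3 contains the main result, Theorem 3.8. Under these assumptions and (1.2), problem (1.1) has a unique weak solution for each $x_0\in\operatorname{dom}A(0)$. It has regularity of order $\min\{\alpha,\theta\}$, and it satisfies the inclusion at almost every point where it is differentiable. For $\alpha>1$ no growth condition is needed at all. Corollary 3.9 shows that $(E3b)$ is redundant in [5, Theorem 3.8].

- Section 4 gives, under the same assumptions, an order of convergence for the implicit scheme and Hölder dependence of the solution on the operators.

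- Section 5 shows that (1.2) is optimal in infinite dimensions. Existence can fail for every pair that violates it, including the boundary cases.

Our theorem does not contain the results of [1, 2, 7, 11, 14], which allow jumps, merely integrable speeds or one-sided hypotheses. Conversely, those results require bounded variation and a growth bound on the minimal sections, and we require neither.

The main difficulty lies in the range $\min\{\alpha,\theta\}\le1/2$, where bounds on single steps do not make the sum of their squares small. We overcome it by comparing a Yosida trajectory with its own translates, over a window much longer than the regularization parameter. Time translation and the Cauchy estimate for Yosida trajectories are classical tools [3, 12]. The new point is the coupling of the two scales in Lemma 3.5.

## 2 Preliminaries and examples

### 2.1 Preliminaries

We use the standard facts on maximal monotone operators from [3]. We set $A(t)=A(0)$ for $t<0$ and $A(t)=A(T)$ for $t>T$, and write

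$$J_\lambda^t=(I+\lambda A(t))^{-1},\qquad A_\lambda(t)=\lambda^{-1}(I-J_\lambda^t).$$

The map $I-J_\lambda^t$ is nonexpansive, and $\|A_\lambda(t)z\|\le\|w\|$ when $w\in A(t)z$. Hence

$$\|x-J_\lambda^tx\|\le\|x-z\|+\lambda\|w\|\qquad\text{for all }(z,w)\in\operatorname{gph}A(t). \tag{2.1}$$

Following [5, 16], we let $\operatorname{dis}_r(A,B)$ be the least $d\in[0,\infty]$ such that

$$\langle y-\bar y,\bar x-x\rangle\le d\,(1+\|y\|+\|\bar y\|)\quad\text{whenever }y\in Ax,\ \bar y\in B\bar x,\ x,\bar x\in r\mathbb B. \tag{2.2}$$

If $J_\lambda^tx$ and $J_\lambda^sx$ belong to $r\mathbb B$, this definition gives

$$\|J_\lambda^tx-J_\lambda^sx\|^2\le\big(\lambda+\|x-J_\lambda^tx\|+\|x-J_\lambda^sx\|\big)\operatorname{dis}_r(A(t),A(s)). \tag{2.3}$$

A *strong solution* is an absolutely continuous function satisfying (1.1). As in [3], weak solutions will be limits of solutions of perturbed problems. Here the perturbation acts on the state.

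**Definition 2.1** An *approximate trajectory* on an interval $I$ is a pair $(X,e)\in W^{1,2}(I;H)\times L^2(I;H)$ such that $-\dot X(t)\in A(t)(X(t)-e(t))$ a.e. For $\lambda>0$ we set

$$\mathcal E_\lambda(X,e)=\int_I\big(\lambda\|\dot X\|^2+\lambda^{-1}\|e\|^2\big)\,dt.$$

A function $x\in\mathcal C([0,T];H)$ with $x(0)=x_0$ is a *weak solution* of (1.1) if there are approximate trajectories $(X^\lambda,e^\lambda)$ on $[0,T]$, defined for all small $\lambda>0$, such that $X^\lambda\to x$ uniformly and $\mathcal E_\lambda(X^\lambda,e^\lambda)\to0$ as $\lambda\to0$.

The definition does not involve $\alpha$ or $\theta$. Every strong solution in $W^{1,2}$ is a weak solution, with $e^\lambda=0$.

**Lemma 2.2** *Two approximate trajectories on $I=[t_0,t_1]$ satisfy, for every $\lambda>0$,*

$$\max_I\|X-Y\|^2\le\|X(t_0)-Y(t_0)\|^2+2\mathcal E_\lambda(X,e)+2\mathcal E_\lambda(Y,f).$$

*Consequently, any two weak solutions satisfy $\|x(t)-y(t)\|\le\|x(0)-y(0)\|$.*

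**Proof.** By monotonicity,

$$\tfrac12\tfrac d{dt}\|X-Y\|^2\le\langle\dot X-\dot Y,e-f\rangle\le\lambda(\|\dot X\|^2+\|\dot Y\|^2)+\lambda^{-1}(\|e\|^2+\|f\|^2).$$

Integration gives the first assertion, and letting $\lambda\to0$ gives the second. △

For a maximal monotone operator $B$ and $\mu>0$, define

$$\mathcal G_\mu^B(x,v)=\sup_{(z,w)\in\operatorname{gph}B}\big\{\langle w-v,x-z\rangle-\mu\|w-v\|^2\big\}=\sup_{\zeta\in H}\langle B_\mu\zeta-v,\,x+\mu v-\zeta\rangle. \tag{2.4}$$

The two expressions agree through the substitution $\zeta=z+\mu w$. This is the gap associated with the Fitzpatrick function [10] of the Yosida regularization $B_\mu$. The next lemma is a form of a known property of enlargements of monotone operators [6].

**Lemma 2.3** *We have $\mathcal G_\mu^B\ge0$ and*

$$\langle v'-v,x-x'\rangle\le\mu\|v-v'\|^2+2\mathcal G_\mu^B(x,v)+2\mathcal G_\mu^B(x',v').$$

**Proof.** For the first claim take $\zeta=x+\mu v$. For the second, take $\zeta=\frac12(x+\mu v+x'+\mu v')$ in both suprema and add. △

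### 2.2 Some examples

**Example 2.4 (Translated operators).** Let $A(t)x=B(x-u(t))$, with $B$ maximal monotone. Monotonicity gives $\operatorname{dis}_r(A(t),A(s))\le\|u(t)-u(s)\|$. If $B$ is the normal cone to $\{0\}$, the only possible trajectory is $x=u$. Thus strong solutions cannot be expected when $u$ is only Hölder continuous.

**Example 2.5 (Singular barriers).** Let $H=L^2(0,1)$ and $k>0$. The operator $Bx=-x^{-k}$, defined when $x>0$ a.e. and $x^{-k}\in H$, is maximal monotone. Its domain is not closed and has empty interior, and $(E2)$ fails. However, (2.1) with $z=x+\lambda^{1/(k+1)}$ gives $\|x-(I+\lambda B)^{-1}x\|\le2\lambda^{1/(k+1)}$ on $\operatorname{dom}B$.

## 3 Existence

### 3.1 Assumptions and discussion

Fix $\alpha\in(0,2]$, $\theta\in[0,1]$ and $q\in[2,\infty]$. The local oscillation

$$\omega_r(t,\ell)=\sup\{\operatorname{dis}_r(A(s),A(s')):s,s'\in(t-\ell,t+\ell)\}$$

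is lower semicontinuous in $t$ and vanishes outside $[-\ell,T+\ell]$. Our assumptions are the following.

$(H1)$ For each $r>0$ there is $a_r$ such that $\|\omega_r(\cdot,\ell)\|_{L^q(\mathbb R)}\le a_r\ell^\alpha$ for all $\ell\in(0,1]$.

$(H2)$ For each $r>0$ there is $b_r$ such that $\|x-J_\lambda^tx\|\le b_r\lambda^\theta$ for all $t$, all $\lambda\in(0,1]$ and all $x\in\operatorname{dom}A(t)\cap r\mathbb B$.

$(H3)$ There is $M>0$ such that each $\operatorname{gph}A(t)$ contains a pair $(z_t,w_t)\in M\mathbb B\times M\mathbb B$.

For $q=\infty$, $(H1)$ is a Hölder condition, and its weakest form is $q=2$. Exponents $\alpha>1$ are meaningful because $\operatorname{dis}_r$ is not a metric. For example, $A(t)x=x+f(t)$ satisfies $\operatorname{dis}_r(A(t),A(s))\le\|f(t)-f(s)\|^2/4$. Condition $(H2)$ places the domains, uniformly, in one of the interpolation classes of D. Brézis [4].

Since $J_\lambda^t(z_t+\lambda w_t)=z_t$, condition $(H3)$ implies

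$$\|J_\lambda^tx\|\le\|x\|+3M\qquad(0<\lambda\le1). \tag{3.1}$$

In particular, $(H2)$ with $\theta=0$ follows from $(H3)$.

**Proposition 3.1** *Conditions $(E1)$, $(E2)$ and $(E3a)$ imply $(H1)$–$(H3)$ with $\alpha=\theta=1$ and $q=\infty$.*

**Proof.** Condition $(H1)$ is immediate, and $(H2)$ follows from (2.1) with $z=x$. By $(E2)$, $(E3a)$ and the argument for (3.1), there is $M$ such that $\|J_1^s0\|\le M$ at all nodes $s$. Given $t\in[0,T]$, apply (2.3) with $r=\max\{M,\|J_1^t0\|\}$ and let $s\to t$ through nodes. This gives $\|J_1^t0\|\le M$, so we may take $(z_t,w_t)=(J_1^t0,-J_1^t0)$. △

**Remark 3.2** Suppose that $\operatorname{dis}_r(A(t),A(s))\le\int_s^tf_r$ for $s\le t$, with $0\le f_r\in L^p(0,T)$. By Young's convolution inequality, $(H1)$ holds with $(\alpha,q)=(1,p)$ if $p\ge2$, and with $(\alpha,q)=(\frac32-\frac1p,2)$ if $1<p<2$.

The next lemma will reduce the analysis to bounded domains.

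**Lemma 3.3** *Assume $(H1)$–$(H3)$ and let $R>3M$. The operators $A^R(t)=A(t)+N(\cdot\,;R\mathbb B)$ are maximal monotone and satisfy $(H1)$–$(H3)$, with the same exponents and the same pairs $(z_t,w_t)$. For $\lambda\le1$, the resolvents of $A^R(t)$ and $A(t)$ coincide on $(R-3M)\mathbb B$.*

**Proof.** The sum is maximal because $z_t\in\operatorname{dom}A(t)$ is interior to $R\mathbb B$ [3, Corollaire 2.7]. The last assertion follows from (3.1).

Let $y\in A(t)x$ and $n\in N(x;R\mathbb B)$. Then

$$(R-M)\|n\|\le\langle n,x-z_t\rangle\le\langle y+n-w_t,x-z_t\rangle\le(R+M)(\|y+n\|+M).$$

Hence $\|n\|\le3(\|y+n\|+M)$ and $\|y\|\le4\|y+n\|+3M$. As the normal cone is monotone, we obtain, for all $r$,

$$\operatorname{dis}_r(A^R(t),A^R(s))\le(4+6M)\operatorname{dis}_R(A(t),A(s)).$$

This gives $(H1)$.

For $(H2)$, let $x\in\operatorname{dom}A^R(t)$, $p=(I+\lambda A^R(t))^{-1}x$ and $p'=J_\lambda^tx$. Write $x-p=\lambda(y+n)$ with $y\in A(t)p$ and $n\in N(p;R\mathbb B)$. Using monotonicity, then $\langle n,x-p\rangle\le0$, and then the bound on $n$, we get

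$$\|p-p'\|^2\le\lambda\langle n,p'-p\rangle\le\lambda\langle n,p'-x\rangle\le3(\|x-p\|+\lambda M)\|x-p'\|.$$

Thus $\|p-p'\|\le\frac12(\|x-p\|+\lambda M)+\frac32\|x-p'\|$. It follows that $\|x-p\|\le5\|x-p'\|+\lambda M\le(5b_R+M)\lambda^\theta$. △

### 3.2 Estimates for Yosida trajectories

In this subsection we assume $(H1)$–$(H3)$ and (1.2), and we set

$$\gamma=\min\{\alpha,\theta\},\qquad\kappa=\alpha+\gamma-1\in(0,2].$$

Note that $\alpha>1/2$. With a window length $\ell\in(0,1/2]$ we associate the parameter

$$\lambda=\lambda(\ell)=\tfrac18\,\ell^{1+\alpha-\gamma}.$$

This choice gives

$$\lambda\le\frac\ell8,\qquad\frac{\ell^{2\alpha}}\lambda=8\ell^\kappa,\qquad\lambda\ell^{2\gamma-2}=\frac{\ell^\kappa}8,\qquad\ell^\alpha\le\ell^\kappa,\qquad\ell^{1+\kappa}\le\ell^{2\gamma}. \tag{3.2}$$

We have $\omega_r(t,\ell)\le\omega_r(t',2\ell)$ for $|t'-t|<\ell$. Squaring and integrating in $t'$ yields

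$$\sup_t\omega_r(t,\ell)\le C_r\,\ell^{\alpha-1/2}. \tag{3.3}$$

By (2.3), (3.1) and (3.3), the map $A_\lambda(t)x$ is continuous in $t$. It is also Lipschitz in $x$, uniformly in $t$. Therefore, for $t_0\in[0,T]$ and $x_0\in\operatorname{dom}A(t_0)$, the problem

$$-\dot X_\ell(t)=v_\ell(t):=A_{\lambda(\ell)}(t)X_\ell(t),\qquad X_\ell(t_0)=x_0,$$

has a unique $\mathcal C^1$ solution on $[t_0,\infty)$. We call it the *Yosida trajectory* from $(t_0,x_0)$. It satisfies $v_\ell\in A(t)(X_\ell-\lambda v_\ell)$, so $(X_\ell,\lambda v_\ell)$ is an approximate trajectory. The distance between two Yosida trajectories with the same $\ell$ is nonincreasing.

*For the rest of this subsection, all the domains are assumed to lie in a ball $R\mathbb B$.* The letter $C$ denotes constants that depend only on $R$, $T$ and the data in $(H1)$–$(H3)$. Put

$$d_\ell=\omega_R(\cdot,\ell),\qquad g_\ell=1+\ell^{-\alpha}d_\ell,\qquad o_\ell(t)=\max_{t\le s\le t+\ell}\|X_\ell(s)-X_\ell(t)\|.$$

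The functions $g_\ell$ are bounded in $L^q(0,T+1)$ and in $L^2(0,T+1)$, uniformly in $\ell$. By (3.3), $\ell g_\ell(t)^2\le C$ for all $t$. We omit the index $\ell$ when it is fixed.

**Lemma 3.4** *Let $t\ge t_0$, $(z,w)\in\operatorname{gph}A(t)$ and $\xi\in\operatorname{dom}A(t)$. Then*

$$\langle w-v(s),X(s)-z\rangle\le\tfrac\lambda2\|w\|^2+C\ell^\kappa g(t)^2\qquad(t\le s<t+\ell), \tag{3.4}$$

$$o(t)\le2\|X(t)-z\|+3\ell\|w\|+C\ell^{(1+\kappa)/2}g(t), \tag{3.5}$$

$$o(t)\le2\|X(t)-\xi\|+C\ell^\gamma g(t). \tag{3.6}$$

**Proof.** Write $d=d_\ell(t)$. Applying (2.2) to $(z,w)$ and $(X(s)-\lambda v(s),v(s))$, we find

$$\begin{aligned}\langle w-v,X-z\rangle&\le d(1+\|w\|)+(d+\lambda\|w\|)\|v\|-\lambda\|v\|^2\\&\le d(1+\|w\|)+\frac{(d+\lambda\|w\|)^2}{4\lambda}\le\frac\lambda2\|w\|^2+d+\frac{5d^2}{2\lambda}.\end{aligned}$$

By (3.2), this proves (3.4).

The left side of (3.4) equals $\frac12\frac d{ds}\|X-z\|^2+\langle w,X-z\rangle$. Hence $m=\max_{[t,t+\ell]}\|X-z\|$ satisfies

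$$m^2\le\|X(t)-z\|^2+\ell^2\|w\|^2+C\ell^{1+\kappa}g(t)^2+2\ell\|w\|m.$$

So $m\le\|X(t)-z\|+3\ell\|w\|+C\ell^{(1+\kappa)/2}g(t)$, which gives (3.5).

For (3.6), take $z=J_\ell^t\xi$ and $w=(\xi-z)/\ell$ in (3.5), and use $(H2)$ and (3.2). △

**Lemma 3.5** *On any interval $I=[t_0,t_1]$,*

$$Q_\ell:=\lambda\int_I\|v_\ell\|^2dt\le4\,o_\ell(t_0)^2+C\ell^\kappa\int_Ig_\ell^2\,dt. \tag{3.7}$$

**Proof.** For $0<\sigma<\ell$, let $D_\sigma(t)=v(t+\sigma)-v(t)$. With $d=d_\ell(t)$, inequality (2.2) gives

$$\begin{aligned}\tfrac12\tfrac d{dt}\|X(t+\sigma)-X(t)\|^2&\le d\,(1+2\|v(t)\|+\|D_\sigma(t)\|)-\lambda\|D_\sigma(t)\|^2\\&\le d\,(1+2\|v(t)\|)+\frac{d^2}{2\lambda}-\frac\lambda2\|D_\sigma(t)\|^2.\end{aligned}$$

We integrate and use $4d\|v\|\le\frac\lambda8\|v\|^2+32d^2/\lambda$ together with (3.2). The result is

$$\lambda\int_I\|D_\sigma\|^2\le o(t_0)^2+\frac Q8+C\ell^\kappa\int_Ig^2. \tag{3.8}$$

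Next, (3.6) with $\xi=X(t)-\lambda v(t)$ gives $o(t)^2\le8\lambda^2\|v(t)\|^2+C\ell^{2\gamma}g(t)^2$. By (3.2),

$$\frac\lambda{\ell^2}\int_Io(t)^2dt\le\frac Q8+C\ell^\kappa\int_Ig^2. \tag{3.9}$$

Finally,

$$v(t)=\frac{X(t)-X(t+\ell)}\ell-\frac1\ell\int_0^\ell D_\sigma(t)\,d\sigma.$$

Squaring this identity and applying Jensen's inequality, (3.8) and (3.9), we obtain $Q\le\frac12Q+2o(t_0)^2+C\ell^\kappa\int_Ig^2$. Since $Q$ is finite, (3.7) follows. △

From now on, $C$ may also depend on an upper bound for $\|A(t_0)^0x_0\|$.

**Lemma 3.6** *Let $0<\ell'\le\ell\le1/2$ and $I=[t_0,T+1]$.*

*i) We have $Q_\ell\le C\ell^\kappa$ and*

$$\max_I\|X_{\ell'}-X_\ell\|+\max_{[t_0,t_0+\ell]}\|X_{\ell'}-x_0\|\le C\ell^{\kappa/2}.$$

*ii) If $t_0=0$, there is a function $\psi$ with $\|\psi\|_{L^q(0,T)}\le C\ell^\gamma$ such that*

$$\|X_{\ell'}(t+\ell)-X_{\ell'}(t)\|\le2\lambda(\ell')\|v_{\ell'}(t)\|+\psi(t)\qquad(0\le t\le T).$$

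*In particular, $\|X_{\ell'}(\cdot+\ell)-X_{\ell'}\|_{L^2(0,T)}\le C\ell^\gamma$.*

**Proof.** Let $\Lambda$ consist of $\ell'$ and of those numbers $2^{-k}\ell$, $k\ge0$, that exceed $\ell'$. For consecutive elements of $\Lambda$, the corresponding values of $\lambda$ differ by a factor of at most $8$. Moreover,

$$\mathcal E_\mu(X_h,\lambda(h)v_h)=\Big(\frac\mu{\lambda(h)}+\frac{\lambda(h)}\mu\Big)Q_h.$$

Applying Lemma 2.2 to consecutive elements, we obtain, on any interval starting at $t_0$,

$$\max\|X_{\ell'}-X_\ell\|\le C\sum_{h\in\Lambda}Q_h^{1/2}, \tag{3.10}$$

with an absolute constant. Also, $\sum_{h\in\Lambda}h^\beta\le C_\beta\ell^\beta$ for every $\beta>0$.

For i), take $(z,w)=(x_0,A(t_0)^0x_0)$ in (3.5). Since $hg_h^2\le C$ and $\kappa\le2$, we get $o_h(t_0)\le Ch^{\kappa/2}$. Then (3.7) gives $Q_h\le Ch^\kappa$, and (3.10) gives the remaining bounds.

For ii), suppose first that $\gamma=0$. The equation $\lambda\dot X=J_\lambda^tX-X$ keeps $X$ in $R\mathbb B$, so $\psi=2R$ works.

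Suppose now that $\gamma>0$. Fix $t$, put $\xi=X_{\ell'}(t)-\lambda(\ell')v_{\ell'}(t)\in\operatorname{dom}A(t)$, and let $Y_h$ be the Yosida trajectories from $(t,\xi)$. We apply to them (3.6), (3.7) and (3.10), whose constants do not depend on the initial point. The oscillation of $Y_h$ on $[t,t+h]$ is at most $Ch^\gamma g_h(t)$, and so

$$\|Y_{\ell'}(t+\ell)-\xi\|\le\psi(t):=C\sum_{h\in\Lambda}\Big(h^\gamma g_h(t)+h^{\kappa/2}\|g_h\|_{L^2(t,t+\ell)}\Big).$$

By Minkowski's inequality in $L^{q/2}$, the function $t\mapsto\|g_h\|_{L^2(t,t+\ell)}$ has $L^q(0,T)$ norm at most $C\ell^{1/2}$. Hence

$$\|\psi\|_{L^q(0,T)}\le C(\ell^\gamma+\ell^{(1+\kappa)/2})\le C\ell^\gamma.$$

The pointwise inequality in ii) follows from $\|X_{\ell'}(t+\ell)-Y_{\ell'}(t+\ell)\|\le\|X_{\ell'}(t)-\xi\|$.

The last assertion holds because $\lambda(\ell')\|v_{\ell'}\|_{L^2(I)}=(\lambda(\ell')Q_{\ell'})^{1/2}\le C\ell^\alpha\le C\ell^\gamma$. △

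The velocities $v_\ell$ need not be bounded in $L^1$, so weak compactness is not available to identify the limit. We transfer the inclusion from short windows to long ones instead.

**Lemma 3.7** *Let $t_0=0$, and let $x$ be the uniform limit of $X_\ell$ as $\ell\to0$, which exists by Lemma 3.6. Then $-\dot x(t)\in A(t)x(t)$ at almost every $t\in(0,T)$ where $x$ is differentiable.*

**Proof.** For a continuous curve $X$ and $0<h\le\min\{T,1/2\}$, set

$$S_hX(t)=\frac1h\int_t^{t+h}X,\qquad V_hX=-\frac d{dt}S_hX,\qquad E_h(X)=\int_0^{T-h}\mathcal G_{\lambda(h)}^{A(t)}\big(S_hX(t),V_hX(t)\big)\,dt.$$

By (2.4), $\mathcal G_{\lambda(h)}^{A(t)}(x,v)$ is lower semicontinuous in $(t,x,v)$. We claim that

$$E_h(x)\le Ch^\kappa. \tag{3.11}$$

Fix an integer $n\ge2$ with $n^\kappa\ge4$. For $k\ge1$, let $\ell=hn^{-k}$ and $X=X_\ell$. By Lemma 3.6 and (3.2),

$$\lambda(\sigma)\|V_\sigma X\|_{L^2(0,T)}^2+\max_{[0,\sigma]}\|X-x_0\|^2\le C\sigma^\kappa\qquad(\ell\le\sigma\le h). \tag{3.12}$$

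We shall use an averaging identity. For a $\mathcal C^1$ curve $Y$ and a compactly supported probability measure $\pi$, put

$$\bar Y(t)=\int Y(t+s)\,d\pi(s),\qquad\Sigma(t)=\int\|Y(t+s)-\bar Y(t)\|^2d\pi(s).$$

Differentiating $\int\|Y(t+s)-z\|^2d\pi(s)=\|\bar Y(t)-z\|^2+\Sigma(t)$ gives, for all $z,w\in H$,

$$\langle w+\dot{\bar Y}(t),\bar Y(t)-z\rangle=\int\langle w+\dot Y(t+s),Y(t+s)-z\rangle\,d\pi(s)-\tfrac12\dot\Sigma(t). \tag{3.13}$$

Furthermore, for every $t_1\ge0$,

$$-\int_0^{t_1}\dot\Sigma\le\Sigma(0)\le\int\|Y(s)-x_0\|^2d\pi(s). \tag{3.14}$$

*The shortest window.* Take $Y=X$ and $\pi$ uniform on $[0,\ell]$. Combine (3.4), (3.13) and $\frac12\|w\|^2\le\|w-V_\ell X\|^2+\|V_\ell X\|^2$ to get

$$\mathcal G_{\lambda(\ell)}^{A(t)}(S_\ell X,V_\ell X)\le\lambda(\ell)\|V_\ell X\|^2+C\ell^\kappa g_\ell^2-\tfrac12\dot\Sigma.$$

By (3.12) and (3.14), $E_\ell(X)\le C\ell^\kappa$.

*Passage from $\sigma$ to $n\sigma$.* Let $\ell\le\sigma\le h/n$. Take $Y=S_\sigma X$ and $\pi$ uniform on $\{0,\sigma,\dots,(n-1)\sigma\}$, so that $\bar Y=S_{n\sigma}X$. Fix $t$ and write, for $0\le j<n$,

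$$\mu=\lambda(\sigma),\quad d=d_{n\sigma}(t),\quad s_j=t+j\sigma,\quad W_j=V_\sigma X(s_j),\quad\mathcal G_j=\mathcal G_\mu^{A(s_j)}(Y(s_j),W_j).$$

The mean of the $W_j$ is $W=V_{n\sigma}X(t)$. If $(z,w)\in\operatorname{gph}A(t)$, then (2.2) implies

$$\mathcal G_\mu^{A(s_j)}(z,w)\le d(1+2\|w\|)+\frac{d^2}{4\mu}.$$

Lemma 2.3 therefore gives

$$\langle w-W_j,Y(s_j)-z\rangle\le2\mathcal G_j+\mu\|w-W_j\|^2+2d+4d\|w\|+\frac{d^2}{2\mu}.$$

We average over $j$, using (3.13) and the relations

$$\frac1n\sum_j\|w-W_j\|^2=\|w-W\|^2-\|W\|^2+\frac1n\sum_j\|W_j\|^2,$$

$$4d\|w\|\le\mu\|w-W\|^2+\mu\|W\|^2+\frac{8d^2}\mu.$$

Since $2\mu\le\lambda(n\sigma)$, taking the supremum over $(z,w)$ yields

$$\mathcal G_{\lambda(n\sigma)}^{A(t)}(\bar Y(t),W)\le\frac1n\sum_j\big(2\mathcal G_j+\mu\|W_j\|^2\big)+2d+\frac{9d^2}\mu-\frac12\dot\Sigma(t).$$

Integrate over $[0,T-n\sigma]$. By $(H1)$, (3.2), (3.12) and (3.14),

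$$E_{n\sigma}(X)\le2E_\sigma(X)+C\sigma^\kappa.$$

*Conclusion.* Iterating, we obtain $E_h(X_\ell)\le C\sum_{j=0}^k2^j(hn^{-j})^\kappa\le2Ch^\kappa$. Letting $k\to\infty$, Fatou's lemma gives (3.11).

By Fatou's lemma again, for almost every $t$ the integrand of $E_{1/m}(x)$ has lower limit $0$ as $m\to\infty$. If $x$ is differentiable at such a point, (2.4) gives $\langle w+\dot x(t),x(t)-z\rangle\le0$ for all $(z,w)\in\operatorname{gph}A(t)$. The result follows from maximality. △

### 3.3 Main result

The domains may now be unbounded.

**Theorem 3.8** *Assume $(H1)$–$(H3)$ with $\alpha+\gamma>1$, where $\gamma=\min\{\alpha,\theta\}$, and let $x_0\in\operatorname{dom}A(0)$. Then (1.1) has a unique weak solution $x$. Moreover:*

*i) $x(t)\in\overline{\operatorname{dom}}\,A(t)$ for all $t$, and*

$$\|x(\cdot+h)-x\|_{L^q(0,T-h)}\le Ch^\gamma\qquad(0<h<T).$$

*In particular, $x$ is $\gamma$-Hölder continuous if $q=\infty$ and $\gamma>0$.*

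*ii) $-\dot x(t)\in A(t)x(t)$ at almost every point where $x$ is differentiable.*

*iii) Problem (1.1) has a strong solution if and only if $x$ is absolutely continuous, and then $x$ is the only one. This is the case if $\gamma=1$, and then $x\in W^{1,q}(0,T;H)$.*

*The constant $C$ depends only on $T$, the data in $(H1)$–$(H3)$, and upper bounds for $\|x_0\|$ and $\|A(0)^0x_0\|$.*

**Proof.** We first bound the Yosida trajectories $X_\ell$ of $A$ from $(0,x_0)$. Apply Lemma 3.6 i) to the family $A^{4M+1}$ of Lemma 3.3, with initial points $(t_0,z_{t_0})$. Since $\|w_{t_0}\|\le M$, there is $\tau\in(0,1/2]$, independent of $t_0\in[0,T]$, with the following property: for $\ell\le\tau$, the corresponding trajectory $Z_\ell$ stays in $(M+1)\mathbb B$ on $[t_0,t_0+\tau]$.

By Lemma 3.3, $Z_\ell$ is also a Yosida trajectory of $A$ on that interval. Hence, for $t\in[t_0,t_0+\tau]$,

$$\|X_\ell(t)\|\le\|Z_\ell(t)\|+\|X_\ell(t_0)-z_{t_0}\|\le\|X_\ell(t_0)\|+2M+1.$$

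It follows that

$$\max_{[0,T]}\|X_\ell\|\le r_1:=\|x_0\|+(2M+1)\lceil T/\tau\rceil\qquad(\ell\le\tau).$$

Set $R=r_1+3M+1$. For $\ell\le\tau$, the Yosida trajectories of $A$ and $A^R$ from $(0,x_0)$ coincide on $[0,T]$. Thus Section 3.2 applies to them.

By Lemma 3.6 i), $X_\ell$ converges uniformly on $[0,T]$ to a function $x$ with values in $r_1\mathbb B$, and

$$\|X_\ell-x\|_\infty^2+\lambda(\ell)\|v_\ell\|_{L^2(0,T)}^2\le C\ell^\kappa\qquad(\ell\le\tau). \tag{3.15}$$

Every small $\lambda$ has the form $\lambda(\ell)$, and $\mathcal E_\lambda(X_\ell,\lambda v_\ell)=2\lambda\|v_\ell\|_{L^2}^2\to0$. So $x$ is a weak solution. It is unique by Lemma 2.2.

For i), choose a sequence $\ell'\to0$ along which $\lambda(\ell')v_{\ell'}\to0$ a.e. Lemma 3.6 ii) and Fatou's lemma give the estimate for $h\le1/2$. For larger $h$ it follows from the boundedness of $x$. The same sequence shows that $x(s)\in\overline{\operatorname{dom}}\,A^R(s)$ for a.e. $s$. The Hausdorff distance between the domains of two maximal monotone operators is at most their untruncated pseudo-distance [16], which for the operators $A^R(s)$ equals $\operatorname{dis}_R$. By (3.3) and the continuity of $x$, the membership extends to every $t$.

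Assertion ii) is Lemma 3.7, because $\|x(t)\|<R$.

For iii), let $y$ be a strong solution. By monotonicity,

$$\tfrac12\tfrac d{dt}\|y-X_\ell\|^2\le-\lambda\langle\dot y+v_\ell,v_\ell\rangle\le\|\lambda v_\ell\|\,\|\dot y\|.$$

The functions $\lambda v_\ell$ are bounded by $2r_1+3M$ and tend to $0$ in $L^2$, while $\dot y\in L^1$. The integral of the right side therefore tends to $0$, and $y=x$. The converse follows from ii). Finally, if $\gamma=1$, part i) bounds the difference quotients of $x$ in $L^q$ with $q>1$, so $x\in W^{1,q}$. △

**Corollary 3.9** *Under $(E1)$, $(E2)$ and $(E3a)$ alone, (1.1) has a unique strong solution for each $x_0\in\operatorname{dom}A(0)$. It is Lipschitz continuous with constant $a+b+\sqrt{a(1+b)}$, where $a$ and $b$ are the constants of $(E1)$ and $(E2)$ on any ball containing the trajectory.*

**Proof.** By Proposition 3.1 and Theorem 3.8, only the constant needs proof. Let $t>0$ be a point where the inclusion holds. For a.e. $s<t$, apply (2.2) to $(x(s),A(s)^0x(s))$ and $(x(t),-\dot x(t))$. Dividing by $t-s$ and letting $s\uparrow t$ gives

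$$\|\dot x(t)\|^2\le b\|\dot x(t)\|+a(1+b+\|\dot x(t)\|),$$

which implies the bound. △

## 4 Stability and discrete approximation

We keep the assumptions of Theorem 3.8 and the notation of its proof. Let $x_m$ be the piecewise linear interpolant of the implicit scheme used in [5, 14]:

$$x_m^0=x_0,\qquad x_m^i=J_{T/m}^{t_m^i}\,x_m^{i-1},\qquad t_m^i=iT/m.$$

**Theorem 4.1** *For all sufficiently large $m$,*

$$\|x_m-x\|_\infty\le Cm^{-\rho},\qquad\rho=\frac{\alpha+\gamma-1}{2(1+\alpha-\gamma)}.$$

**Proof.** Consider first the scheme for $A^R$. Choose $\ell\le\tau$ with $\lambda(\ell)=T/m$, and write $X=X_\ell$, $v=v_\ell$ and $d=d_\ell$. On $(t_m^{i-1},t_m^i)$, the vector $y=-\dot x_m$ is constant and belongs to $A^R(t_m^i)x_m^i$. Also, $x_m(t)=x_m^i+(t_m^i-t)y$ there. By (2.2),

$$\begin{aligned}\tfrac12\tfrac d{dt}\|X-x_m\|^2&\le d(1+\|v\|)+(d+2\lambda\|v\|)\|y\|-(t_m^i-t)\|y\|^2\\&\le d(1+\|v\|)+\frac{(d+2\lambda\|v\|)^2}{2\lambda}+\Big(\frac\lambda2-(t_m^i-t)\Big)\|y\|^2.\end{aligned}$$

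The last term has nonpositive integral over every initial segment of the mesh interval. By (3.2) and (3.15), the other terms have integral at most $C\ell^\kappa$ over $[0,T]$. Thus $\|x_m-x\|_\infty\le C\ell^{\kappa/2}\le Cm^{-\rho}$.

For large $m$ the iterates therefore lie in $(r_1+1)\mathbb B$. By Lemma 3.3, they coincide with the iterates for $A$. △

**Proposition 4.2** *Let $A$ and $\tilde A$ satisfy the assumptions of Theorem 3.8 with the same data, and let $x$ and $\tilde x$ be the weak solutions from $x_0\in\operatorname{dom}A(0)$ and $\tilde x_0\in\operatorname{dom}\tilde A(0)$. Let $R$ be the larger of the two radii constructed above. If $\operatorname{dis}_R(A(t),\tilde A(t))\le\eta$ for all $t$, where $0<\eta\le1$, then*

$$\|x-\tilde x\|_\infty\le\|x_0-\tilde x_0\|+C\eta^{\kappa/(2\alpha)}.$$

*Here $C$ depends only on the quantities listed in Theorem 3.8 for the two problems.*

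**Proof.** For $\ell\le\tau$, (2.2) gives

$$\tfrac12\tfrac d{dt}\|X_\ell-\tilde X_\ell\|^2\le\eta(1+\|v_\ell\|+\|\tilde v_\ell\|).$$

By (3.15), both velocities have $L^2$ norm at most $C\ell^{\gamma-1}$, and

$$\|x-\tilde x\|_\infty\le\|x_0-\tilde x_0\|+C(\eta\ell^{\gamma-1})^{1/2}+C\ell^{\kappa/2}.$$

Take $\ell=\tau\eta^{1/\alpha}$. △

## 5 Optimality of the threshold

The examples below use lacunary oscillations, as do the classical examples showing that Young's condition is sharp [17].

**Theorem 5.1** *Let $\alpha\in(0,2]$ and $\theta\in[0,1]$ satisfy $\alpha+\min\{\alpha,\theta\}\le1$. On a separable infinite dimensional Hilbert space, there are maximal monotone operators $A(t)$, $t\in[0,1]$, that satisfy $(H1)$–$(H3)$ with $q=\infty$, and for which (1.1) has neither a weak nor a strong solution, for any $x_0$ and any $T\in(0,1]$.*

**Proof.** The assumptions become weaker when $\alpha$ or $\theta$ decreases. So it suffices to treat three cases:

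$$\text{(a) }\ \tfrac12<\alpha<1,\ \theta=1-\alpha;\qquad\text{(b) }\ \alpha=\tfrac12,\ \theta=1;\qquad\text{(c) }\ \alpha=1,\ \theta=0.$$

In each case $A(t)$ is the Hilbert direct sum of finite dimensional maximal monotone operators $A_k(t)$, $k\ge1$, and it has a zero whose norm is bounded in $t$. This gives $(H3)$. It also gives maximality, since the resolvents of the blocks then map square summable sequences to square summable sequences.

We shall exhibit $\mathcal C^1$ solutions $x_k^*$ of the blocks on $[0,1]$ such that

$$\|x_k^*(0)\|\to0,\qquad\inf_k\|x_k^*(t)\|>0\quad(0<t\le1). \tag{5.1}$$

This excludes solutions. Indeed, the components $x_k$ of a weak or strong solution are solutions of the same kind for the blocks. By Lemma 2.2 or by monotonicity,

$$\|x_k(t)-x_k^*(t)\|\le\|x_k(0)-x_k^*(0)\|\to0.$$

By (5.1), the sequence $(x_k(t))_k$ is then not square summable for $t>0$, a contradiction.

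We regard $\mathbb C$ as a real Euclidean plane.

*Cases (a) and (b).* Let $\nu_k=2^k$. Set $(\varepsilon_k,\chi)=(\nu_k^{-\theta},0)$ in case (a), and $(\varepsilon_k,\chi)=(0,1)$ in case (b). Define

$$u_k(t)=\nu_k^{-\alpha}e^{i\nu_kt},\qquad c_k=1-i(\chi+\nu_k^{-1}),\qquad B_kp=-i\nu_kp+N(p;\{|\cdot|\le\varepsilon_k\}).$$

Then $|c_k|\le2$, and $B_k$ is maximal monotone on $\mathbb C$. On $\mathbb R\times\mathbb C$, put

$$A_k(t)(\xi,z)=\big\{(\langle u_k(t),y\rangle,y):y\in B_kp\big\},\qquad p=z+(\xi-c_k)u_k(t).$$

This operator equals $L^*\tilde BL$, where $L(\xi,z)=(\xi,z+\xi u_k(t))$ is invertible and $\tilde B(\xi,z)=\{0\}\times B_k(z-c_ku_k(t))$. Hence it is maximal monotone. The sequence $(0,c_ku_k(t))_k$ is a zero of $A(t)$, with norm independent of $t$.

To check $(H1)$, let $Y\in A(t)x$ and $\bar Y\in A(s)\bar x$, with $x,\bar x\in r\mathbb B$. Bars will mark the quantities associated with the second pair. With $\Delta_k=u_k(t)-u_k(s)$, direct substitution gives

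$$\langle Y_k-\bar Y_k,x_k-\bar x_k\rangle=\langle y_k-\bar y_k,p_k-\bar p_k\rangle-\langle y_k,(\bar\xi_k-c_k)\Delta_k\rangle+\langle\bar y_k,(\xi_k-c_k)\Delta_k\rangle.$$

The first term on the right is nonnegative. Summing over $k$ and using $0<\alpha<1$, we get

$$\operatorname{dis}_r(A(t),A(s))\le(r+2)\Big(\sum_k\nu_k^{-2\alpha}\min\{2,\nu_k|t-s|\}^2\Big)^{1/2}\le C(r+2)|t-s|^\alpha.$$

In case (b), $0\in A(t)x$ throughout the domain, so $(H2)$ holds with $\theta=1$.

In case (a), let $x\in\operatorname{dom}A(t)$, so that $|p_k|\le\nu_k^{-\theta}$. Let $x'$ be obtained by replacing $z_k$ with $z_k-p_k$ whenever $\nu_k>1/\lambda$. Then $\|x-x'\|\le C\lambda^\theta$. Choose $y_k=0$ for those indices and $y_k=-i\nu_kp_k$ for the others. This gives an element of $A(t)x'$ of norm at most

$$2\Big(\sum_{\nu_k\le1/\lambda}\nu_k^{2-2\theta}\Big)^{1/2}\le C\lambda^{\theta-1}.$$

Now (2.1) yields $(H2)$.

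It remains to find $x_k^*$. Omitting the index $k$, let

$$p(t)=-i\varepsilon e^{i\nu t},\qquad\xi(t)=t,\qquad z(t)=p(t)-(t-c)u(t).$$

Then

$$y:=-\dot z=-i\nu p-\chi\nu u-i\nu(1-t)u.$$

In case (a), $|p|=\varepsilon$ and $y+i\nu p$ is a nonnegative multiple of $p$. In case (b), $Bp=\mathbb C$. So $y\in Bp$ in both cases. Moreover,

$$\langle u,y\rangle=-\nu^{1-\alpha}\varepsilon-\chi\nu^{1-2\alpha}=-1=-\dot\xi.$$

Thus $x_k^*=(\xi,z)$ solves the $k$-th block, and it satisfies (5.1).

*Case (c).* Let $\nu_k=2^{2^k}$ and, on $\mathbb C$,

$$A_k(t)z=(1-i\nu_k)z-e^{i\nu_kt}.$$

The zeros $e^{i\nu_kt}/(1-i\nu_k)$ form a square summable sequence with norm independent of $t$. The solutions $x_k^*(t)=(1-e^{-t})e^{i\nu_kt}$ satisfy (5.1). Since $\theta=0$, only $(H1)$ remains to be checked.

Let $\delta=|t-s|>0$ and $f_k=e^{i\nu_kt}-e^{i\nu_ks}$, so that $|f_k|\le\min\{2,\nu_k\delta\}$. Let $(\zeta,\eta)$ be the difference between a point of $\operatorname{gph}A(t)$ and a point of $\operatorname{gph}A(s)$. Then $\eta_k=(1-i\nu_k)\zeta_k-f_k$. Eliminating $\eta_k$, or eliminating $\zeta_k$, gives respectively

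$$\langle\eta_k,\zeta_k\rangle\ge-\tfrac14|f_k|^2,\qquad\langle\eta_k,\zeta_k\rangle\ge-|\eta_k|\,|f_k|/\nu_k.$$

Let $k_0$ be the first index with $\nu_{k_0}^2>1/\delta$. Then $\sum_{k<k_0}|f_k|^2\le2\delta$. Since $\nu_{k_0+1}=\nu_{k_0}^2>1/\delta$, we also have

$$\sum_{k\ge k_0}\frac{|f_k|^2}{\nu_k^2}\le\delta^2+\sum_{k>k_0}\frac4{\nu_k^2}\le9\delta^2.$$

Using the first inequality for $k<k_0$ and the second for $k\ge k_0$, we obtain $\langle\eta,\zeta\rangle\ge-\delta/2-3\delta\|\eta\|$. Hence $\operatorname{dis}_r(A(t),A(s))\le3|t-s|$ for every $r$. △

**Remark 5.2** The family in case (c) satisfies $(E1)$, and it satisfies $(E3a)$ because $0\in\operatorname{dom}A(t)$. It also satisfies $(E3b)$. Indeed, the $k$-th component of $J_\lambda^{t+\lambda}0-J_\lambda^t0$ has modulus at most $\lambda\min\{\lambda\nu_k,2/(\lambda\nu_k)\}$, so this vector has norm $O(\lambda)$. Thus $(E2)$ cannot simply be deleted from [5, Theorem 3.8], even if weak solutions are accepted.

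## 6 Application to a moving singular barrier

Let $B$ be the operator of Example 2.5, and let $K:H\to H$ be monotone and Lipschitz continuous, not necessarily a gradient. Consider

$$-\dot x(t)=B(x(t)-u(t))+Kx(t),\qquad x(0)=x_0\in u(0)+\operatorname{dom}B, \tag{6.1}$$

in which the control $u$ moves a repelling obstacle. Unlike the normal cones in the controlled sweeping processes of [5, 8], these operators violate $(E2)$.

They are maximal monotone, and $K$ is bounded on bounded sets. The arguments of Examples 2.4 and 2.5 therefore give

$$\operatorname{dis}_r(A(t),A(s))\le C_r\|u(t)-u(s)\|,$$

as well as $(H2)$ with $\theta=1/(k+1)$. For continuous $u$, $(H3)$ holds with $z_t=u(t)+1$.

By Theorem 3.8, problem (6.1) has a unique weak solution whenever $u$ is Hölder continuous with exponent greater than $\max\{1/2,k/(k+1)\}$. By Remark 3.2, the same holds for every $k>0$ when $u\in W^{1,2}(0,T;H)$. In the latter case, Theorem 4.1 gives the order $1/(4k+2)$ for the implicit scheme.

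Finally, fix $x_0$ and $u(0)$. By Proposition 4.2, the map $u\mapsto x$ is Hölder continuous for the uniform norms, with exponent $1/(2k+2)$, on sets of controls that are bounded in $W^{1,2}$. Consequently, a lower semicontinuous terminal cost $\varphi(x(T))$ attains its minimum over any such set that is nonempty and compact in $\mathcal C([0,T];H)$.
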